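# Weighted Low Rank Approximation with Low Rank Variances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In weighted low rank approximation one is given matrices $A$ and $W$ and seeks a rank-$k$ matrix $B$ minimizing $\sum_{i,j}W_{ij}^2(A_{ij}-B_{ij})^2$. The known approximation schemes require $W$ to have low rank. However, weights usually come from noise, as $W_{ij}^2=1/\Sigma_{ij}$ for a matrix $\Sigma$ of variances. A simple noise model gives $\Sigma$ low rank, and may leave $W$ with full rank.

We study the complexity of the problem as a function of the rank of $\Sigma$. For fixed $k$ and $\varepsilon$ and polynomially bounded integer inputs, we find a $(1+\varepsilon)$-approximation in polynomial time at rank two, in quasi-polynomial time at rank three, and in time $2^{\widetilde O(\sqrt n)}$ at rank four. For $k\ge2$, rank four is already NP-hard to approximate within any polynomial factor. Under the Exponential Time Hypothesis, the exponent $\sqrt n$ is optimal at rank four, and rank five requires exponential time.

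The algorithms rest on a separator theorem for the entrywise reciprocal of a positive low rank matrix. We prove it by placing the rows and columns inside a polytope and using its Hilbert metric.

**Keywords:** linear algebra, heteroscedastic noise, separators, Hilbert geometry

## 1. INTRODUCTION

Suppose that $A$ is a rank-$k$ matrix plus independent Gaussian noise, and that entry $(i,j)$ has variance $\Sigma_{ij}>0$. The maximum likelihood estimate of the rank-$k$ matrix minimizes

$$\operatorname{cost}(B)=\sum_{i,j}\frac{(A_{ij}-B_{ij})^2}{\Sigma_{ij}}.$$

This is weighted low rank approximation with $W_{ij}=\Sigma_{ij}^{-1/2}$, a problem that dates to Young [26]. If $\Sigma$ has rank one, rescaling reduces it to the singular value decomposition (SVD). In general it is NP-hard [10], and in practice it is attacked by local search [23].

Razenshteyn, Song and Woodruff [20] gave the first worst-case approximation schemes. For $W$ of rank $r$, they find a $(1+\varepsilon)$-approximation in time $n^{O(k^2r/\varepsilon)}$, and they do better when $W$ has few distinct columns. Subsequent relative error algorithms make similar assumptions on $W$ [4, 15, 25]. Other guarantees allow additive error and a larger output rank [6, 18], or assume a planted solution [8, 16].

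The weights in [20] are motivated as inverse variances, but the low rank assumption is made after taking the inverse. The order matters. The variances $\Sigma_{ij}=1+100n^2(i-j)^2$ have rank three. Every matrix within an entrywise factor of two of the corresponding $W$ is strictly diagonally dominant, and so has rank $n$. This leads to the following question.

- *Is weighted low rank approximation tractable when the variance matrix has low rank? If it is tractable only for some ranks, where does the change occur?*

### 1.1 Our Results for Low Rank Variances

Throughout, $A$ and $\Sigma$ are integer matrices with at most $n$ rows and columns, with $|A_{ij}|\le\Delta$ and $1\le\Sigma_{ij}\le\Delta$. Let OPT be the least cost of a matrix of rank at most $k$. A $(1+\varepsilon)$-approximation is a rational matrix of rank at most $k$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. All our algorithms are deterministic.

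**THEOREM 1.1.** *(Algorithm for Variance Rank Three and Four) A $(1+\varepsilon)$-approximation can be found in time*

$$2^{\operatorname{poly}(k,1/\varepsilon,\log(n\Delta))}\ \text{ if }\operatorname{rank}\Sigma\le3,\qquad 2^{\sqrt n\cdot\operatorname{poly}(k,1/\varepsilon,\log(n\Delta))}\ \text{ if }\operatorname{rank}\Sigma=4.$$

**THEOREM 1.2.** *(Algorithm for Variance Rank Two) If $\operatorname{rank}\Sigma\le2$, a $(1+\varepsilon)$-approximation can be found in time $(n\Delta/\varepsilon)^{O(k^2/\varepsilon^3)}$.*

Theorem 1.2 is a modest refinement of [20]. When $\Sigma$ is given as a sum of a constant number of *non-negative* rank-one matrices, rounding leaves polylogarithmically many distinct rows and columns, and [20] already gives quasi-polynomial time. This covers rank two. The example above shows that it cannot cover rank three, where we know of no earlier subexponential algorithm.

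The Exponential Time Hypothesis (ETH) states that 3-SAT on $m$ variables cannot be solved in time $2^{cm}$ for some constant $c>0$ [12].

**THEOREM 1.3.** *(Hardness) Fix $k\ge2$ and $c>0$. Approximating OPT within a factor $n^c$ is NP-hard for $\operatorname{rank}\Sigma\le4$ and $\Delta=\operatorname{poly}(n)$. Under ETH it cannot be done in time $2^{o(\sqrt n)}$, and for $\operatorname{rank}\Sigma\le5$ it cannot be done in time $2^{o(n)}$.*

For fixed $k\ge2$, fixed $\varepsilon$ and $\Delta=\operatorname{poly}(n)$, we obtain the following picture. The last upper bound comes from applying a polynomial solver (Theorem 2.3) to the two factors of $B$.

| Rank of $\Sigma$ | Running time | Lower bound |
|---|---|---|
| 1, 2 | polynomial | |
| 3 | quasi-polynomial | |
| 4 | $2^{\widetilde O(\sqrt n)}$ | NP-hard; no $2^{o(\sqrt n)}$ under ETH |
| 5 or more | $2^{O(n)}$ | NP-hard; no $2^{o(n)}$ under ETH |

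Thus NP-hardness of approximation begins exactly at rank four, unless NP has quasi-polynomial algorithms. We leave open whether rank three admits polynomial time, whether the dependence on $\Delta$ can be improved, and whether hardness holds for $k=1$.

### 1.2 Other Results

Given nodes $\xi_i\ne\zeta_j$, a *Cauchy-like* matrix of displacement rank $k$ has entries $B_{ij}/(\xi_i-\zeta_j)$ with $\operatorname{rank}B\le k$ [13]. Finding the one nearest to a matrix $M$ in Frobenius norm is our problem with $A_{ij}=(\xi_i-\zeta_j)M_{ij}$ and $\Sigma_{ij}=(\xi_i-\zeta_j)^2$. Here $\operatorname{rank}\Sigma\le 3$. For polynomially bounded integer data, Theorem 1.1 therefore gives a quasi-polynomial approximation scheme. It does not increase $k$, and the two sets of nodes may interlace arbitrarily.

### 1.3 Our Techniques

**Placing the columns.** After scaling, the rows of a positive rank-$r$ matrix are points spanning a polytope of dimension $r-1$, and the columns are positive affine functions on it. We give each column a position in the same polytope. For every point $z$ near the segment from row $i$ to column $j$, the entry $\Sigma_{ij}$ is then, up to a constant factor, a function of $(i,z)$ times a function of $(z,j)$.

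**Counting crossings.** A segment or a polygon can be bisected by one simplex, and a three-dimensional polytope by $O(\sqrt n)$ simplices. Each simplex is covered by polylogarithmically many balls of constant radius in the Hilbert metric. We call their centers *portals*. A segment may pass many portals, so we count its crossings with signs, using a line integral whose total is exactly one. This expresses the weights across the cut as a short sum of rank-one matrices, and dynamic programming finishes the algorithm.

Portals are borrowed from Arora [2], and the compression of interactions between regions resembles the fast multipole method [11]. For nets in the Hilbert metric see [1], and for their relation to the combinatorics of a polytope see [24].

**Hardness.** Lemma 7.2 of [20] uses squared polynomials to create a few *missing* entries in each column. Applied to the variances, the same device creates a few *observed* entries, and sparse matrix completion is hard (compare [19]). Rank five realizes the incidence pattern of any graph, and rank four realizes that of a grid.

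## 2. PRELIMINARIES

**Notation.** We assume that $\varepsilon$ is below a small absolute constant, and put $L=\lceil\log_2(n\Delta/\varepsilon)\rceil$. It suffices to achieve the factor $1+O(\varepsilon)$. An *index* is a row or a column. We write $M_K$ for the SVD of $M$ truncated to rank $K$, and $D_\alpha$ for the diagonal matrix with diagonal $\alpha$. If $\operatorname{rank}A\le k$ we output $A$, so our algorithms assume otherwise.

**LEMMA 2.1.** *We have $\mathrm{OPT}\ge2^{-O(kL)}$. An optimal solution has a factorization $B_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^k$ of norm $2^{O(L)}$.*

PROOF. Some $(k+1)\times(k+1)$ submatrix of $A$ has determinant at least one in absolute value. Its least singular value is then at least $(n\Delta)^{-k}$. Now use $\operatorname{cost}(B)\ge\|A-B\|_F^2/\Delta$. The same inequality, together with $\mathrm{OPT}\le\operatorname{cost}(0)$, gives $\|B\|_F\le2^{O(L)}$ at an optimum. Factor $B$ by its SVD. □

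Consequently, additive errors of $2^{-CkL}$ are harmless for a large constant $C$. We compute square roots and SVDs to $\operatorname{poly}(k,L)$ bits, the latter in the sense of backward error.

The next lemma is a variant of projection-cost preservation [7, 9].

**LEMMA 2.2.** *Let $K\ge k+32k/\eta^2$. For every $M$ and every $X$ of rank at most $k$,*

$$\|M\|_F^2-2\langle M_K,X\rangle+\|X\|_F^2=(1\pm\eta)\|M-X\|_F^2.$$

PROOF. The left side differs from $\|M-X\|_F^2$ by $2\langle M-M_K,X\rangle=2\langle M-M_K,X-M_k\rangle$. Since $\|M-M_k\|_F\le\|M-X\|_F$, the spectral norm of $M-M_K$ is at most $\|M-X\|_F/\sqrt{K-k}$. For the same reason, the nuclear norm of $X-M_k$ is at most $2\sqrt{2k}\,\|M-X\|_F$. Multiply these bounds. □

**THEOREM 2.3** ([5, 21]). *Let $f$ be a rational polynomial of degree at most four in $v$ variables, with bit size $H$. A rational point $x$ with $f(x)\le\min_{\|y\|\le R}f(y)+\tau$ can be found in time $2^{O(v)}\operatorname{poly}(H,\log R,\log(1/\tau))$.*

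**THEOREM 2.4** ([17]). *The vertices of an $h$-vertex planar graph with non-negative vertex weights can be partitioned in polynomial time into $F_0,F_1,F_2$ with the following properties. No edge joins $F_0$ to $F_1$, each of these two sets has at most $2/3$ of the weight, and $|F_2|=O(\sqrt h)$.*

**The Hilbert metric.** Let $\mathcal C\subset\mathbb R^r$ be a pointed polyhedral cone with nonempty interior. Write $w\preceq w'$ if $w'-w\in\mathcal C$. Each interior point $z$ defines a norm

$$\|w\|_z=\min\{\lambda\ge0:-\lambda z\preceq w\preceq\lambda z\}.$$

For interior points put $d(z,w)=\log_2(\|z\|_w\|w\|_z)$. This is a metric on rays, and it is additive along straight segments [14, Chapter 2]. Distances in Section 3 refer to $d$.

## 3. A SEPARATOR THEOREM FOR RECIPROCALS

An *expansion* of a set of entries $I\times J$ is a list of terms $(c_t,\alpha^t,\beta^t)$, with $c_t\in\mathbb R$, $\alpha^t\in\mathbb R_{\ge0}^I$ and $\beta^t\in\mathbb R_{\ge0}^J$, such that for all $(i,j)\in I\times J$,

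$$\Big|\sum_tc_t\alpha_i^t\beta_j^t-\frac1{\Sigma_{ij}}\Big|\le\frac\varepsilon{\Sigma_{ij}},\qquad\sum_t|c_t|\alpha_i^t\beta_j^t\le\frac{C_0L}{\Sigma_{ij}}.\tag{1}$$

Here $C_0$ is a sufficiently large absolute constant.

**THEOREM 3.1.** *Let $E$ be a set of $N\ge2$ indices. Put $s=1$ if $\operatorname{rank}\Sigma\le3$, and $s=\sqrt N$ if $\operatorname{rank}\Sigma=4$. In time $\operatorname{poly}(n,L,1/\varepsilon)$ one can compute:*

- *a partition $E=E_0\cup E_1$ with $|E_0|,|E_1|\le2N/3$;*
- *expansions of $\mathrm{rows}(E_0)\times\mathrm{cols}(E_1)$ and of $\mathrm{rows}(E_1)\times\mathrm{cols}(E_0)$, each with $s\,(L/\varepsilon)^{O(1)}$ terms and with all numbers of magnitude at most $2^{O(L)}$.*

We prove this in three steps. Restrict $\Sigma$ to $E$, and let $r\le4$ be its rank. If the restriction is empty or has rank one, any balanced partition works. So assume $r\ge2$.

### 3.1 Placing the Rows and Columns

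Divide each row of $\Sigma$ by its first entry. This scaling can be absorbed in the vectors $\alpha^t$. We then have a factorization

$$\Sigma_{ij}=\langle x_i,b_j\rangle\in[1/\Delta,\Delta],\qquad\langle x_i,b_1\rangle=1,$$

where the $x_i$ span $\mathbb R^r$. Let $\Omega$ be their convex hull and $o$ their average. Put

$$\delta=\frac1{8\Delta^2},\qquad g_i=\frac{x_i-\delta o}{1-\delta},$$

and let $\mathcal C$ be the cone generated by the $g_i$. We have $\langle g_i,b_1\rangle=1$ and $\langle g_i,b_j\rangle\ge7/(8\Delta)$. Thus $\mathcal C$ is pointed and every $b_j$ is non-negative on it. The point $o$ is also the average of the $g_i$, so it is interior. Moreover,

$$\Omega=\{w:\langle w,b_1\rangle=1,\ w\succeq\delta o\},\qquad w\preceq No\ \text{ for all }w\in\Omega.\tag{2}$$

In particular, $\Omega$ has diameter $O(L)$.

The *position* of row $i$ is $x_i$. The following claim supplies the position $y_j$ of column $j$. Its proof uses the maximum determinant argument familiar from barycentric spanners [3].

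**CLAIM 3.2.** *One can compute points $y_j\in\Omega$ such that, for all $i,j$ and every interior point $z$,*

$$\Sigma_{ij}\le\|x_i\|_z\langle z,b_j\rangle\le4\cdot2^{\,d(z,[x_i,y_j])}\,\Sigma_{ij}.$$

PROOF. The first inequality follows from $x_i\preceq\|x_i\|_z\,z$.

Among the vectors $g_i/\langle g_i,b_j\rangle$, choose $r$ with the largest absolute determinant, and let $y$ be their sum. By Cramer's rule, each of the vectors is a combination of the chosen ones with coefficients in $[-1,1]$. Hence

$$w\preceq\langle w,b_j\rangle\,y\ \text{ for all }w\in\mathcal C,\qquad\langle y,b_j\rangle=r.$$

In particular $y\succeq o/\Delta$. Since $\langle y,b_1\rangle\le8\Delta$, the point $y_j=y/\langle y,b_1\rangle$ lies in $\Omega$ by (2).

A point $w\in[x_i,y_j]$ has the form $\lambda x_i+\mu y$ with $\lambda,\mu\ge0$. Then $w\succeq(\lambda+\mu/\Sigma_{ij})x_i$ and $\langle w,b_j\rangle=\lambda\Sigma_{ij}+\mu r$. It follows that $\|x_i\|_w\langle w,b_j\rangle\le r\Sigma_{ij}$. To pass from $w$ to $z$, use $\|x_i\|_z\le\|x_i\|_w\|w\|_z$ and $\langle z,b_j\rangle\le\|z\|_w\langle w,b_j\rangle$. □

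We also need to compare $d$ with a norm. Let $T_z=\{w\in\operatorname{int}\mathcal C:\frac12\le\|w\|_z\le1\}$.

**CLAIM 3.3.** *Let $R$ be a constant.*

*(a) The ball of radius $R$ around $z$ contains only $O(1)$ points at pairwise distance at least one.*

*(b) Let $f:\operatorname{int}\mathcal C\to[0,1]$ be $O(1)$-Lipschitz for $d$ and vanish outside this ball. Then $f$ is $O(1)$-Lipschitz on $T_z$ for $\|\cdot\|_z$.*

PROOF. Let $w\in T_z$ lie in the ball, so that $z\preceq2^{R+1}w$. If $\theta=2^{R+1}\|w-w'\|_z\le1/2$, then $(1-\theta)w\preceq w'\preceq(1+\theta)w$, and hence $d(w,w')\le4\theta$. This proves (b), since pairs with $\theta>1/2$ are handled by the boundedness of $f$.

For (a), scale the points to have $\|w\|_z=1$. The same estimate shows that they are separated by a constant in this norm. Now compare volumes. □

### 3.2 Choosing the Portals

**CLAIM 3.4.** *One can compute a partition $E=E_0\cup E_1$ with parts of size at most $2N/3$, closed sets with $\Omega_0\cup\Omega_1=\Omega$, and points $z_1,\dots,z_p\in\Omega$ with $p=O(sL^4)$, such that:*

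- *the positions of $E_0$ lie in $\Omega_0$, and those of $E_1$ lie in $\Omega_1$;*
- *the $z_l$ are at pairwise distance at least one;*
- *every point of $\Omega_0\cap\Omega_1$ is within distance three of some $z_l$.*

PROOF. We first arrange that $\Omega_0\cap\Omega_1$ is a union of $O(s)$ simplices. If $r\le3$, cut $\Omega$ at the median, over the positions, of a nonconstant affine function. The cut is a point or a segment.

If $r=4$, triangulate the boundary of $\Omega$ into $O(N)$ triangles. Joining these to $o$ divides $\Omega$ into tetrahedra. Assign each index to one tetrahedron containing its position. Apply Theorem 2.4 to the dual graph of the triangulation, weighted by the numbers of assigned indices. The graph is connected, so $F_2$ is nonempty.

Let $\Omega_0$ consist of the tetrahedra of $F_0\cup F_2$, and $\Omega_1$ of those of $F_1\cup F_2$. The triangles containing any given boundary point are connected in the dual graph. Therefore $\Omega_0\cap\Omega_1$ is the union of the tetrahedra of $F_2$. Put the indices assigned to $F_0$ and $F_1$ in $E_0$ and $E_1$ respectively. Add the remaining indices one at a time to the smaller part.

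Now let $w=\sum_h\lambda_hv_h$ be a point of one of the simplices, whose at most four vertices $v_h$ lie in $\Omega$. Replace each $\lambda_h$ by the least power of two that is at least $\max(\lambda_h,\delta/(4N))$. By (2), the resulting point satisfies

$$w\preceq w'\preceq2w+2\delta o\preceq4w,$$

so $d(w,w')\le2$. There are $O(L^4)$ possibilities for $w'$ in each simplex. Scale them into $\Omega$, and keep a maximal subset at pairwise distance at least one. □

### 3.3 Counting Crossings

By symmetry it suffices to expand $\mathrm{rows}(E_0)\times\mathrm{cols}(E_1)$. For a real number $a$, let $\operatorname{clip}(a)$ be the nearest point of $[0,1]$. Define

$$\chi(w)=\operatorname{clip}(1-d(w,\Omega_0)),\qquad\Phi_l(w)=\max_{h\le l}\operatorname{clip}(5-d(w,z_h)),\qquad\phi_l=\Phi_l-\Phi_{l-1},$$

with $\Phi_0=0$. The function $\phi_l$ is 2-Lipschitz, takes values in $[0,1]$, and vanishes outside the ball of radius five around $z_l$. For interior points $x,y$, let $\gamma(\tau)=(1-\tau)x+\tau y$ and put

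$$\psi_l(x,y)=\phi_l(x)+\int_0^1\chi(\gamma(\tau))\,d\phi_l(\gamma(\tau)).$$

Rescaling $x$ or $y$ only reparametrizes the rays along $\gamma$, so it does not change $\psi_l$.

**CLAIM 3.5.** *If $x\in\Omega_0$ and $y\in\Omega_1$, then $\sum_l\psi_l(x,y)=1$. A summand is nonzero only if $z_l$ is within distance five of $[x,y]$, and there are $O(L)$ such $l$.*

PROOF. Write $\Phi=\Phi_p=\sum_l\phi_l$. Suppose that $w\in\Omega$ and $\Phi(w)<1$. Then $w$ is at distance more than one from $\Omega_0\cap\Omega_1$. Every segment from $\Omega_0$ to $\Omega_1$ meets this intersection, and $d$ is additive along segments. So $w$ is at distance more than one from the side that does not contain it. Hence, near $w$ in $\Omega$, the function $\chi$ is constantly 1 if $w\in\Omega_0$, and constantly 0 if $w\in\Omega_1$.

It follows that $\int_\gamma(\Phi-1)\,d\chi=0$ and $\chi(y)(\Phi(y)-1)=0$. Since $\chi(x)=1$, integration by parts gives

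$$\sum_l\psi_l(x,y)=\Phi(x)+\int_\gamma\chi\,d(\Phi-1)=\Phi(x)-\chi(x)(\Phi(x)-1)=1.$$

The condition for a nonzero summand follows from the support of $\phi_l$. The segment has length $O(L)$, so Claim 3.3(a) bounds the number of such $l$. □

**CLAIM 3.6.** *Let $z=z_l$. On interior points with $\|x\|_z=\|y\|_z=1$, the function $\psi_l$ is bounded by $O(1)$ and is $O(1)$-Lipschitz for $\|\cdot\|_z$.*

PROOF. The norm is monotone on $\mathcal C$, so $\gamma$ lies in $T_z$. Replacing $\chi$ by $\chi\cdot\operatorname{clip}(6-d(\cdot,z))$ does not change the integral. By Claim 3.3(b), the functions $f=\chi\circ\gamma$ and $h=\phi_l\circ\gamma$ are then $O(1)$-Lipschitz on $[0,1]$. This bounds $\psi_l$.

Moving the endpoints by $\eta$ gives functions $\tilde f,\tilde h$ that are uniformly within $O(\eta)$ of $f,h$. Therefore

$$\int f\,dh-\int\tilde f\,d\tilde h=\int(f-\tilde f)\,dh+\big[\tilde f\,(h-\tilde h)\big]_0^1-\int(h-\tilde h)\,d\tilde f=O(\eta).\qquad\square$$

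We can now prove Theorem 3.1. For each portal $z=z_l$, set

$$\alpha_{li}=\frac1{\|x_i\|_z},\qquad\beta_{lj}=\frac1{\langle z,b_j\rangle},\qquad\bar x_i=\alpha_{li}x_i,\qquad\bar y_j=\frac{y_j}{\|y_j\|_z},\qquad\bar b_j=\beta_{lj}b_j.$$

The vectors $\bar x_i,\bar y_j$ have unit norm for $\|\cdot\|_z$, and $\bar b_j$ has unit dual norm. By Claim 3.2, the number $\langle\bar x_i,\bar b_j\rangle=\alpha_{li}\beta_{lj}\Sigma_{ij}$ is at most one. It is at least $2^{-7}$ whenever $\psi_l(x_i,y_j)\ne0$. Claim 3.5 thus gives the exact identity

$$\frac1{\Sigma_{ij}}=\sum_lG_l(i,j)\,\alpha_{li}\beta_{lj},\qquad G_l(i,j)=\frac{\psi_l(\bar x_i,\bar y_j)}{\max(\langle\bar x_i,\bar b_j\rangle,2^{-7})}.\tag{3}$$

By Claim 3.6, $G_l$ is a bounded, $O(1)$-Lipschitz function of $(\bar x_i,\bar y_j,\bar b_j)$.

Let $\eta$ be a small constant times $\varepsilon/L$. For each $l$, greedily divide the rows into $O(\eta^{-4})$ classes on which $\bar x_i$ varies by at most $\eta$. Likewise divide the columns into $O(\eta^{-8})$ classes according to $(\bar y_j,\bar b_j)$. Each pair of classes gives one term. Its vectors are the restrictions of $\alpha_l$ and $\beta_l$ to the two classes. Its coefficient is a value of $G_l$ of *smallest absolute value* on the pair of classes.

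Fix $(i,j)$. If $G_l(i,j)=0$, its coefficient is also zero. For each of the other $O(L)$ portals, the coefficient is $O(1)$ and differs from $G_l(i,j)$ by $O(\eta)$. Since $\alpha_{li}\beta_{lj}\le1/\Sigma_{ij}$, both inequalities in (1) follow from (3). The number of terms is $O(sL^4\eta^{-12})$.

The algorithm need not evaluate any integral. Positions, portals and classes are obtained by rational computations in dimension at most four. Once the vectors are known, (1) is a feasible linear program for the coefficients. By (2), the nonzero entries of the vectors lie between $2^{-O(L)}$ and $2^{O(L)}$, and (1) then bounds the coefficients. This proves Theorem 3.1. □

## 4. VARIANCE RANK THREE AND FOUR

Here we prove Theorem 1.1. Apply Theorem 3.1 recursively, starting from all indices. This produces a binary tree of depth $O(\log n)$ whose leaves are the indices. Each entry $(i,j)$ belongs to exactly one expansion, at the lowest common ancestor of $i$ and $j$.

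**A surrogate objective.** Let $t$ range over the terms of all the expansions, and put

$$M^t=D_{\alpha^t}^{1/2}AD_{\beta^t}^{1/2},\qquad X^t=D_{\alpha^t}^{1/2}BD_{\beta^t}^{1/2},$$

extending the vectors by zeros. By (1),

$$\sum_tc_t\|M^t-X^t\|_F^2=(1\pm\varepsilon)\operatorname{cost}(B),\qquad\sum_t|c_t|\,\|M^t-X^t\|_F^2\le C_0L\operatorname{cost}(B).$$

Apply Lemma 2.2 with $\eta=\varepsilon/(C_0L)$, so that $K=O(kL^2/\varepsilon^2)$. For every $B$ of rank at most $k$ we obtain

$$\sum_tc_t\Big(\|M^t\|_F^2-2\langle M_K^t,X^t\rangle+\|X^t\|_F^2\Big)=(1\pm2\varepsilon)\operatorname{cost}(B).\tag{4}$$

Write $B_{ij}=\langle u_i,v_j\rangle$. For one term, dropping the superscript, write $(M_K)_{ij}=\langle p_i,q_j\rangle$ with $p_i,q_j\in\mathbb R^K$ taken from the SVD. Then

$$\langle M_K,X\rangle=\Big\langle\sum_i\sqrt{\alpha_i}\,p_iu_i^\top,\ \sum_j\sqrt{\beta_j}\,q_jv_j^\top\Big\rangle,\qquad\|X\|_F^2=\Big\langle\sum_i\alpha_iu_iu_i^\top,\ \sum_j\beta_jv_jv_j^\top\Big\rangle.$$

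Let $w_e$ denote the vector $u_i$ or $v_j$ of an index $e$. Concatenating the matrices above shows that, up to an additive constant, the left side of (4) equals

$$\sum_\nu\Big\langle\sum_{e\in\nu_0}f_{\nu,e}(w_e),\ \sum_{e\in\nu_1}f_{\nu,e}(w_e)\Big\rangle.\tag{5}$$

Here $\nu$ ranges over the internal nodes, with children $\nu_0,\nu_1$. Each $f_{\nu,e}$ is an explicit quadratic map with $s\cdot\operatorname{poly}(k,L,1/\varepsilon)$ output coordinates, where $s=1$ for rank at most three and $s=O(\sqrt n)$ for rank four.

**Discretization.** Restrict the entries of each $w_e$ to multiples of $2^{-O(kL)}$ of magnitude at most $2^{O(L)}$. By Lemma 2.1, with suitable constants, this grid contains a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$. On the grid, the values of $f_{\nu,e}$ have magnitude $2^{O(L)}$. Round them too to multiples of $2^{-O(kL)}$, changing (5) by at most $\varepsilon\,\mathrm{OPT}$.

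**Optimization.** Given an assignment of grid vectors to the indices of a node $\mu$, define its *state* to be the list

$$\Big(\sum_{e\in\mu}f_{\nu,e}(w_e)\Big)_{\nu\text{ a proper ancestor of }\mu}.$$

A state has $s\cdot\operatorname{poly}(k,L,1/\varepsilon)$ bits. For each node $\mu$ and each attainable state, store an assignment minimizing the summands of (5) that belong to the subtree of $\mu$.

At a leaf, try all $2^{O(k^2L)}$ grid vectors. At an internal node $\mu$, try all pairs of states of its children. Such a pair determines both the summand of (5) at $\mu$ and the state of $\mu$. By induction, the assignment stored at the root minimizes the rounded objective exactly. By (4), its cost is $(1+O(\varepsilon))\mathrm{OPT}$. The running time is $2^{s\cdot\operatorname{poly}(k,L,1/\varepsilon)}$. □

## 5. VARIANCE RANK TWO

Here we prove Theorem 1.2. We follow the strategy of [20]: round the weights, reduce the number of variables, and call a polynomial solver.

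After division by their first entries, the rows of $\Sigma$ lie on a segment. They have the form $(1-\lambda_i)f+\lambda_ig$ with $\lambda_i\in[0,1]$, where $f$ and $g$ are two of these rows and have entries in $[1/\Delta,\Delta]$.

Divide $[0,1]$ into $m=O(L/\varepsilon)$ intervals. The two end intervals have length $\varepsilon/\Delta^2$. On each of the others, both $\lambda$ and $1-\lambda$ vary by a factor of at most $1+\varepsilon$. On the set $I$ of rows belonging to one interval,

$$1/\Sigma_{ij}=(1\pm O(\varepsilon))\,\alpha_i\beta_j^I,\qquad\text{where }\alpha_i=1/\Sigma_{i1}.$$

Let $M=D_\alpha^{1/2}A_ID_{\beta^I}^{1/2}$, where $A_I$ consists of the rows in $I$. Let $\Pi_I$ project onto the top $K=O(k/\varepsilon^2)$ left singular vectors of $M$. For $X$ of rank at most $k$, Lemma 2.2 gives

$$\|M-\Pi_IX\|_F^2=\|M\|_F^2-2\langle M_K,X\rangle+\|\Pi_IX\|_F^2\le(1+\varepsilon)\|M-X\|_F^2.$$

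Let $P$ be block diagonal with blocks $D_\alpha^{-1/2}\Pi_ID_\alpha^{1/2}$. It has rank at most $mK$, and $\operatorname{cost}(PB)\le(1+O(\varepsilon))\operatorname{cost}(B)$ whenever $\operatorname{rank}B\le k$. The same construction on columns gives a right multiplier $Q$.

Thus $PB^*Q$ is a $(1+O(\varepsilon))$-approximation if $B^*$ is optimal. It has the form $P'YZQ'$. Here $P'$ and $Q'$ are the known matrices of rescaled singular vectors, while $Y$ and $Z^\top$ have at most $mK$ rows, $k$ columns and norm $2^{O(L)}$. The cost is a polynomial of degree four in the $O(k^2L/\varepsilon^3)$ entries of $Y$ and $Z$. Theorem 2.3 and Lemma 2.1 complete the proof. □

## 6. HARDNESS

We reduce from positive 1-in-3 SAT. Each clause consists of three distinct variables, exactly one of which must be true. This problem is NP-hard, by a reduction from 3-SAT of linear size [22]. By the sparsification lemma [12], ETH rules out time $2^{o(m)}$, where $m$ counts variables and clauses together.

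A *network* is a graph, with loops allowed, that has a label in $\mathbb Z^2$ for each incident pair of an edge and a vertex. It defines a matrix $A$ with one row per edge and two columns per vertex. The entries of an incident pair contain its label and are called *observed*. All other entries are zero. In a *grid network*, the vertices are points of $\mathbb Z^2$, and every edge is a loop or has length one.

**LEMMA 6.1.** *From a formula of size $m$ one can efficiently construct a network of size $O(m)$, and a grid network of size $O(m^2)$ in a square of side $O(m)$. Both have labels of magnitude $m^{O(1)}$ and satisfy the following, for an absolute constant $c_0$.*

*(a) If the formula is satisfiable, some rank-two matrix with entries of magnitude $m^{O(1)}$ agrees with $A$ on all observed entries.*

*(b) Let $R$ bound the labels and the dimensions of $A$. Suppose that $B$ has rank at most two, has entries of magnitude at most $R$, and is within $R^{-c_0}$ of $A$ on every observed entry. Then the formula is satisfiable.*

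PROOF. A rank-two matrix agreeing with the observed entries assigns a row vector $u_f\in\mathbb R^2$ to each edge $f$ and a $2\times2$ matrix $V_q$ to each vertex $q$, so that $u_fV_q$ is the label of each incident pair. We use two kinds of vertices.

- A *linear vertex* has edges $f,f'$ labeled $(1,0)$ and $(0,1)$. Any edge labeled $(\lambda,\mu)$ must then carry $\lambda u_f+\mu u_{f'}$. Conversely, these relations suffice if $u_f,u_{f'}$ are independent.
- A *test* $T(u,u',u'';a,a',a'')$ has three edges, carrying $u,u',u''$ and labeled $(a,0),(a',0),(a'',0)$. It forces the determinant with rows $(u,a),(u',a'),(u'',a'')$ to vanish.

Two linear vertices deserve names. A *copy* has a loop labeled $(0,1)$, and all its other edges are labeled $(1,0)$. A *crossing* has two edges labeled $(1,0)$ and two labeled $(0,1)$.

**The construction.** There are *global signals* $e_1$, $e_2$, and $p_a$ for each variable $a\in\{1,2,\dots\}$. Each is delivered to its uses by a path of copy vertices. A linear *root* vertex receives $e_1,e_2$ with labels $(1,0),(0,1)$. We use coordinates in which $e_1,e_2$ are the standard basis.

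For a variable $a$, distribute a local signal $p'$ through one copy vertex, and add the tests

$$T(e_1,e_2,p_a;1,0,1),\qquad T(e_1,e_2,p';0,1,1),$$
$$T(p_a,p',e_1;1-a^2,1,1),\qquad T(p_a,p',e_2;1,2-a^2,1).$$

The first two give $p_a=(1,x)$ and $p'=(y,1)$. The last two give

$$x+a^2-xy=0,\qquad y-1+a^2-xy=0.$$

Hence $y=x+1$ and $x^2=a^2$. Write $x=\sigma_aa$, and interpret $\sigma_a=1$ as true.

For a clause $\{a,b,c\}$, add three linear vertices imposing

$$w=bc\,p_a+ac\,p_b,\qquad w'=(ab+bc+ca)e_1-abc\,e_2,\qquad w=w'-ab\,p_c.$$

The first coordinates agree automatically. The second coordinates agree exactly when

$$abc\,(\sigma_a+\sigma_b+\sigma_c+1)=0,\tag{6}$$

which says that exactly one of the three variables is true. This completes the first network.

**The grid layout.** Cut the edges leading to global signals. Apart from loops, the root and each variable or clause gadget is then a forest of constant size and maximum degree three. Draw each gadget without crossings in its own box of constant size, with the cut edges leaving through the top. Place the boxes side by side.

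Above the boxes, give each global signal its own horizontal line. Extend each cut edge vertically until it reaches its line. Make each crossing point a crossing vertex, and every other new lattice point of the drawing a copy vertex. Only distinct global signals cross.

**Proof of (a).** Assign the vectors described above according to a satisfying assignment. The global signals $(1,0)$, $(0,1)$ and $(1,\pm a)$ are pairwise independent. In a clause, $w'$ and $p_c$ are independent because $abc/(ab+bc+ca)<c$. Give each loop a standard basis vector independent of the signal being copied.

At each linear vertex, $V_q$ is now the inverse of an integer matrix with polynomially bounded entries. At the four tests, take the first column of $V_q$ to be $(1,0)$, $(0,1)$, $(1,-x)$ and $(1-x,1)$ respectively, and the second column to be zero. All entries are polynomially bounded.

**Proof of (b).** Let $\zeta=R^{-c_0}$. At a linear vertex $q$, the submatrix $B_{\{f,f'\},q}$ is within $\zeta$ of the identity, so it is invertible. As $\operatorname{rank}B\le2$, every row $g$ of $B$ is exactly a combination of the rows $f,f'$, with coefficients $B_{g,q}B_{\{f,f'\},q}^{-1}$.

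Apply this at the root. It gives a factorization of $B$ in which all $u_g$ have norm $O(R)$ and the root edges carry exactly $e_1,e_2$. At any linear vertex, the coefficients of an incident edge are within $O(R\zeta)$ of its label. So its linear relation holds up to $O(R^2\zeta)$. These errors add along paths, which have length at most $R$. Each test determinant is $O(R^2\zeta)$, since it vanishes when the labels are replaced by the entries of $B$.

Every equation of the construction therefore holds up to $R^{O(1)}\zeta$. In particular $|x^2-a^2|\le R^{O(1)}\zeta$. Since $a\ge1$, it follows that $x$ is within $R^{O(1)}\zeta$ of $\sigma_aa$ for some sign $\sigma_a$. The left side of (6) is then an integer of magnitude $R^{O(1)}\zeta$. For $c_0$ large enough it is zero. □

**LEMMA 6.2.** *For a network whose matrix has dimensions at most $n$, there is an integer matrix $S$ that is zero on the observed entries, lies in $[1,n^{O(1)}]$ elsewhere, and has the following property. For every $H$, the matrix with entries $1+HS_{ij}$ has rank at most five. For the grid networks of Lemma 6.1, rank four suffices.*

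PROOF. Consider an edge with endpoints $p,p'$, which are equal for a loop, and a column belonging to the vertex $q$. For a general network, number the vertices and use the entry

$$(q-p)^2(q-p')^2.$$

Every row of $1+HS$ is a polynomial of degree at most four in $q$.

For a grid network, use the entry $\langle q-p,q-p'\rangle$. For a loop this is $\|q-p\|^2$. For the edge from $(0,0)$ to $(1,0)$ it is $q_1(q_1-1)+q_2^2$, which is a positive integer except at the two endpoints. The other edges are symmetric. Every row of $1+HS$ lies in the span of $1,q_1,q_2,\|q\|^2$. □

**Proof of Theorem 1.3.** First let $k=2$. Take $A$ from Lemma 6.1 and $\Sigma_{ij}=1+HS_{ij}$ from Lemma 6.2. If the formula is satisfiable, part (a) gives $\mathrm{OPT}\le n^{c_1}/H$ for a constant $c_1$.

Conversely, let $\theta=n^{c+c_1}/H$, and suppose that some $B$ of rank at most two has cost at most $2\theta$. Its observed entries have error at most $\sqrt{2\theta}$. Its other entries satisfy

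$$B_{ij}^2\le2\theta\,(1+HS_{ij})\le n^{O(1)},$$

and this bound does not depend on $H$. Choose $H$ to be a sufficiently large power of $n$. Then part (b) applies, and the formula is satisfiable. So an $n^c$-approximation of OPT decides satisfiability.

For $k>2$, append $k-2$ duplicate rows and columns to $\Sigma$, which preserves its rank. Replace $A$ by $\operatorname{diag}(A,H'I_{k-2})$. The solution from part (a) extends at no additional cost.

In a solution of cost at most $\theta\le1$, every entry has error at most $\sqrt{\max\Sigma_{ij}}$. If $H'$ is a sufficiently large power of $n$, the lower right block of this solution is invertible. Its Schur complement has rank at most two, and differs entrywise from the upper left block by $O_k(\max\Sigma_{ij}/H')$. For $H'$ large enough, the Schur complement thus has cost at most $2\theta$ in the original instance, and the previous argument applies. Running the construction with $c+1$ in place of $c$ absorbs the increase in dimension.

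In all cases $\Delta=\operatorname{poly}(n)$. The grid network gives rank four with $n=O(m^2)$, and the general network gives rank five with $n=O(m)$. NP-hardness and both ETH bounds follow. □
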